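# Truthful Multi-Agent Constrained Linear Bandits: A Zonoid Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multi-agent constrained linear bandit of Afsharrad, Oftadeh, Moradipari and Lall. In it, $N$ agents with different reward parameters play one common action, and regret is measured against the average parameter. Their $\tilde O(\sqrt T)$ guarantee assumes honest agents. We ask how much of it can be kept when each agent maximizes its own reward and there is no money. Sublinear regret is lost: already on an interval, every equilibrium of every protocol has regret $\Omega(T/\sqrt N)$.

Our main result decides when the regret per round can still vanish as $N$ grows, for dominant-strategy protocols that explore, collect one report and commit. This is possible if and only if the feasible action set is a *zonoid*. On zonoids, regret $O(1+TN^{-1/3})$ is attainable, and the exponent is optimal on an interval. On every other set the regret is $\Omega(T)$, however large $N$ is. A ball is a zonoid, but a ball cut by a cost constraint is not. The obstruction disappears if the agents may play different actions in a single round.

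## I. Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector and observes a noisy linear function of it. Afsharrad et al. [1] study a network version. Each of $N$ agents has its own parameters, all agents execute the same action, and the network maximizes its average reward while keeping its expected cost below a threshold $\tau$. For their algorithm MA-OPLB, they state a regret bound of order $\sqrt{T/N}$, up to logarithms and factors that depend on the dimension, the graph and the cost gap. The agents disagree about the best action, yet they are assumed to share their rewards honestly. We study whether the guarantee can be strengthened by removing this assumption.

The application in [1] shows why this matters. A brand chooses one product for all of its influencers, and each influencer sees only how her own audience responds. An influencer whose audience mildly prefers one product gains by reporting a strong preference. The brand has one means of resisting this. The influencers start out uninformed, and its experiments determine how much they learn.

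**Multi-agent Bandits.** The common-action linear model is due to [2], which lists selfish agents as an open direction. The cost constraint comes from [3]. In [4], cooperative agents choose a common arm by majority vote.

**Incentives in Bandits.** Incentives to explore are studied in [5], and strategic collaboration in multi-armed bandits is studied in [6]. Protocols that separate exploration from the use of reports arise in truthful bandit auctions [7], where payments are available.

**Strategyproof Voting.** Gibbard [8] showed that randomized strategyproof rules on rankings are mixtures of one-voter rules and two-outcome rules. For cardinal utilities on lotteries, Hylland [9] characterized the unanimous strategyproof rules. Barberà, Bogomolnaia and van der Stel [10] characterized the twice differentiable ones, and showed that integrals of one-voter and two-outcome rules are strategyproof. These are the closest results to our structure lemma, which assumes neither rankings, unanimity nor smoothness.

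Our first algorithm combines two known ideas. One is issue-by-issue voting [11], which feasibility constraints are known to restrict [12]. The other is that noise makes vote counts track cardinal utility [13]. The welfare limits of two-outcome voting among informed agents are studied in [14].

Our contribution is a geometric characterization of the feasible sets on which truthful explore-then-commit learning is possible (Theorems 1 and 2). The main step is to show that if arbitrarily small minorities can steer strategyproof rules over a whole convex body, then the body is a zonoid. We also find the optimal rate on an interval (Theorem 3) and rule out sublinear regret for arbitrary adaptive protocols (Theorem 4).

## II. Preliminaries

**Notations.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform probability measure. Put $\omega=\int|u_1|\,d\sigma\ge\sqrt{2/(\pi d)}$. The support function of a set $K$ is $h_K(w)=\max_{x\in K}w\cdot x$. We write $g$ for a standard Gaussian vector and $\Phi$ for the normal distribution function. The function $Q=2\Phi-1$ satisfies
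$$\big|\sqrt{\pi/2}\,Q(t)-t\big|\le |t|^3/6. \tag{1}$$
For $q\in L^1(\sigma)$, let $q^+$ be its even part and let
$$Hq(u)=\int\operatorname{sgn}(u\cdot v)\,q(v)\,d\sigma(v).$$
The space of polynomials of degree at most $\ell$ on $\mathbb S$ is $\mathcal P_\ell$.

**Zonoids.** A compact convex set $K$ is a *zonoid* if
$$h_K(w)=z\cdot w+\int|u\cdot w|\,d\nu(u) \tag{2}$$
for a point $z$ and a finite nonnegative measure $\nu$ on $\mathbb S$. Zonoids are the limits of Minkowski sums of segments. They are centrally symmetric, and they form a closed class in the Hausdorff metric. The cosine transform $c\mapsto\int|u\cdot w|\,c(u)\,d\sigma(u)$ is injective on even continuous functions. See [17, Section 3.5].

**Spherical harmonics.** We use three standard facts; see [18] for background.

- **(F1)** A homogeneous polynomial of degree $k$ is a sum of terms $\|u\|^{k-j}Y$, where $Y$ is harmonic and homogeneous of degree $j\le k$, and $k-j$ is even.
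- **(F2)** For such $Y$ and bounded $\phi$, we have $Y(\partial)\,\mathbb E\phi(v+g)|_{v=0}=\mathbb E[\phi(g)Y(g)]$.
- **(F3)** Let $d\ge2$, and let $O\in SO(d)$ have Haar density proportional to $(d+\operatorname{tr}O)^\ell$. Then $O\to I$ in probability as $\ell\to\infty$. By Schur orthogonality, $\mathbb E\,Y(O^\top u)=0$ for harmonics $Y$ of degree greater than $\ell$.

## III. Problem Formulation

**Initial setup.** In round $t$, all agents play $x_t\in\mathcal D$, and agent $i$ privately observes $r_t^i=x_t\cdot\theta^i+\eta_t^i$. The means of the feasible policies form the set
$$K=\{x\in\mathcal D: x\cdot\mu^{\sf global}\le\tau\}.$$
We take $\mu^{\sf global}$ to be known, and we let messages reach a coordinator at once and unaltered. Both choices strengthen our lower bounds, and our algorithms rely on both. A *protocol* specifies which messages may be sent and how actions are drawn from them. Its policies must have means in $K$ whatever the agents send.

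**The global bandit problem.** With $\bar\theta=\frac1N\sum_i\theta^i$, the worst-case regret is
$$\mathcal R(T)=\sup_{\|\theta^1\|,\dots,\|\theta^N\|\le1}\ \mathbb E\sum_{t=1}^T\big(h_K(\bar\theta)-x_t\cdot\bar\theta\big).$$
As in [2], mean rewards may have either sign.

**Assumption 1.** The noises $\eta_t^i$ are independent standard Gaussians.

**Assumption 2.** The set $\mathcal D$ is a compact convex subset of the unit ball. For some $\rho>0$, the set $K$ contains $0,\rho e_1,\dots,\rho e_d$.

**Assumption 3.** Agent $i$ maximizes the expectation of $\sum_t x_t\cdot\theta^i$, under the prior that the parameters are independent and uniform on the unit ball.

The prior describes only the agents' behavior. Regret is still taken over all parameter profiles.

**Surveys.** A *survey* is a protocol that plays a possibly random schedule $x_1,\dots,x_n$ chosen in advance. It then collects one message from each agent and chooses the remaining actions from the schedule and the messages.

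A survey is *truthful* if each agent always has a message that is optimal whatever the others send. By the revelation principle, we take this message to be the observation vector $y^i=(r^i_1,\dots,r^i_n)$. Fix the schedule. Let $m(y^i)$ be the posterior mean of $\theta^i$, and let $X(y^1,\dots,y^N)\in K$ be the expected average of the remaining actions. Truthfulness means that
$$m(y^i)\cdot X(y^i,y^{-i})\ \ge\ m(y^i)\cdot X(y',y^{-i})\qquad\text{for all }i,\ y^i,\ y',\ y^{-i}. \tag{3}$$
All maps are assumed to be Borel measurable.

## IV. Algorithm description

Both algorithms use the amplitude $a=\rho N^{-1/6}$.

**Exploration phase.** The experiment is deliberately weak. The expected vote of an agent is then almost linear in her parameter.

**Communication phase.** Only signs are counted, so exaggeration has no effect.

> **Algorithm 1: Zonoid voting**, for $K$ of the form (2).
> 1. All agents play $ae_1,\dots,ae_d$. Agent $i$ reports her observations $y^i\in\mathbb R^d$.
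> 2. For each $u\in\mathbb S$, compute $\hat s(u)=\frac1N\sum_i\operatorname{sgn}(u\cdot y^i)$.
> 3. Play $z+\int u\operatorname{sgn}\hat s(u)\,d\nu(u)$ from then on.

The second algorithm drops the common-action requirement for one round.

> **Algorithm 2: Split exploration**, for any $K$.
> 1. Assign independent uniform indices $j(i)\in\{1,\dots,d\}$. Agent $i$ plays $ae_{j(i)}$ and reports the sign $b_i$ of her reward.
> 2. Compute $\hat\theta=\frac{d\sqrt{\pi/2}}{aN}\sum_ib_ie_{j(i)}$.
> 3. All agents play a maximizer of $\hat\theta\cdot x$ over $K$ from then on.

**Lemma 1.** *Both algorithms play only actions in $K$, and honest reporting is dominant in both.*

*Proof.* The exploration actions lie in $K$ by Assumption 2. By (2), the output $x$ of Algorithm 1 satisfies $w\cdot x\le h_K(w)$ for all $w$, so it lies in $K$.

In Algorithm 1, rotation invariance makes $m(y^i)$ a nonnegative multiple of $y^i$. For each $u$ separately, an honest report maximizes $(u\cdot y^i)\operatorname{sgn}\hat s(u)$.

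In Algorithm 2, the posterior mean is a nonnegative multiple of $b_ie_{j(i)}$. Maximizers $x,x'$ for $\hat\theta,\hat\theta'$ satisfy $(\hat\theta-\hat\theta')\cdot(x-x')\ge0$. Hence flipping the report cannot increase $b_ie_{j(i)}\cdot x$. ∎

## V. Regret Analysis

**Theorem 1.** *If $K$ is a zonoid, Algorithm 1 has*
$$\mathcal R(T)\le 2d+\frac{4\sqrt d\,T}{\rho N^{1/3}}.$$
*For every $K$, Algorithm 2 has $\mathcal R(T)\le 2+3dT/(\rho N^{1/3})$.*

*Proof.* An exploration round costs at most 2.

For Algorithm 1, put $\hat\theta_u=\sqrt{\pi/2}\,\hat s(u)/a$. By (1) and independence,
$$\mathbb E|\hat\theta_u-u\cdot\bar\theta|\le \frac{a^2}6+\frac{\sqrt{\pi/2}}{a\sqrt N}.$$
Each later round costs
$$\int\big(|u\cdot\bar\theta|-(u\cdot\bar\theta)\operatorname{sgn}\hat\theta_u\big)\,d\nu\le2\int|\hat\theta_u-u\cdot\bar\theta|\,d\nu.$$
Integrating (2) over $w$ gives $\nu(\mathbb S)\le1/\omega$. Substituting the value of $a$ proves the first bound.

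For Algorithm 2, (1) gives $\mathbb E\|\hat\theta-\bar\theta\|\le a^2/6+d\sqrt{\pi/2}/(a\sqrt N)$. Each later round costs at most $2\|\hat\theta-\bar\theta\|$. ∎

Our main result is that, with a common action, the zonoid hypothesis is necessary.

**Theorem 2.** *If $K$ is not a zonoid, there are $c_K>0$ and $N_K$ such that every truthful survey has $\mathcal R(T)\ge c_KT$ for all $N\ge N_K$ and all $T$.*

Intervals are zonoids, so let $d\ge2$. A *rule* is a map $f:\mathbb S^N\to K$ that is symmetric in its arguments and satisfies
$$v_i\cdot f(v_i,v_{-i})\ge v_i\cdot f(v',v_{-i})\qquad\text{for all }i,\ v_i,\ v',\ v_{-i}.$$
For $q\in L^1(\sigma)$ with integral one, possibly signed, put
$$F(q)=\int f\prod_iq(v_i)\,d\sigma^N .$$
This map is continuous in $L^1$. If $q$ is a probability density, then $F(q)$ is the mean outcome for a population drawn from $q$, and $Hq(u)$ is its vote margin between $u$ and $-u$.

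The next lemma says that, apart from an affine term, a rule responds to each margin separately. It starts from the gradient property of truthful rules [15]. The passage from symmetric derivatives to one-dimensional pieces is analogous to John's theorem on line integrals [16].

**Lemma 2.** *The map $F$ is affine on even $q$. There are linear functionals $\lambda_1,\dots,\lambda_N$ on the polynomials on $\mathbb S$, with $\lambda_n$ vanishing on polynomials of the same parity as $n$, such that for every polynomial $q$ of integral one,*
$$F(q)=F(q^+)+\sum_{n=1}^N\lambda_n\big(u\,(Hq(u))^n\big). \tag{4}$$
*Here $\lambda_n$ acts on each coordinate.*

*Proof.* **Step 1: symmetry of derivatives.** Extend $f$ to nonzero vectors so that it depends only on their directions. For fixed $v_{-i}$, the vector $f(v_i,v_{-i})$ is a subgradient at $v_i$ of the Lipschitz convex function $v\mapsto\sup_{v'}v\cdot f(v',v_{-i})$. It therefore equals the gradient almost everywhere.

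Let $\Psi(v)=\mathbb Ef(v_1+g_1,\dots,v_N+g_N)$, with independent Gaussian vectors $g_i$. Write $\partial_{i,b}$ for the derivative in coordinate $b$ of $v_i$. Then $\partial_{i,b}\Psi_c=\partial_{i,c}\Psi_b$. Hence $\partial_{i_1,b_1}\cdots\partial_{i_r,b_r}\Psi_c(0)$ is unchanged when $c$ is exchanged with any $b_j$, so it is symmetric in $(b_1,\dots,b_r,c)$.

It follows that, for each list of degrees $\mathbf k=(k_1,\dots,k_n)$, there is a linear functional $\Lambda_{\mathbf k}$ with
$$p_1(\partial_1)\cdots p_n(\partial_n)\Psi_c(0)=\Lambda_{\mathbf k}(u_c\,p_1\cdots p_n) \tag{5}$$
for all homogeneous polynomials $p_i$ of degrees $k_i$.

**Step 2: scale invariance.** Let $\phi$ be bounded and depend only on direction. Put $\phi_t(v)=\mathbb E\phi(v+\sqrt t\,g)=\phi_1(v/\sqrt t)$. For a harmonic $Y$ of degree $j$, (F2) gives
$$Y(\partial)\phi_t(0)=t^{-j/2}\,\mathbb E\|g\|^j\int\phi Y\,d\sigma.$$
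We have $\Delta\phi_t=2\partial_t\phi_t$. Applying $\Delta^{(k-j)/2}$ and setting $t=1$ thus produces the factor $(-j)(-j-2)\cdots(-k+2)$.

For $k\ge1$, put $\alpha_k=(-1)^{\lfloor k/2\rfloor}(k-2)!!$, where $(-1)!!=0!!=1$. The factor equals $\alpha_k/\alpha_j$ if $j\ge1$, and it is zero if $j=0<k$.

Let $B$ be the operator that annihilates constants and multiplies harmonics of degree $j\ge1$ by $\mathbb E\|g\|^j/\alpha_j$. By (F1), every homogeneous $p$ of degree $k\ge1$ satisfies
$$p(\partial)\phi_1(0)=\alpha_k\int\phi\,Bp\,d\sigma. \tag{6}$$
The operator $B$ preserves parity and maps onto the polynomials of integral zero.

Now take $\phi(v)=\operatorname{sgn}(u\cdot v)$, so that $\phi_1(v)=Q(u\cdot v)$. For odd $k$, we have $Q^{(k)}(0)=\sqrt{2/\pi}\,\alpha_k$. So (6) gives
$$HBp=\sqrt{2/\pi}\;p\qquad\text{for odd }p. \tag{7}$$
In particular, $H$ is a bijection on odd polynomials.

**Step 3: combining the two.** Define $M_n(q_1,\dots,q_n)=\int f\,q_1(v_1)\cdots q_n(v_n)\,d\sigma^N$. On $\mathbb S$, an even or odd polynomial can be written as a homogeneous polynomial of any sufficiently large degree of its parity. For such polynomials and degrees, (5), (6) and Fubini's theorem give
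$$M_n(Bp_1,\dots,Bp_n)=\frac{\Lambda_{\mathbf k}(u\,p_1\cdots p_n)}{\alpha_{k_1}\cdots\alpha_{k_n}}. \tag{8}$$

Suppose that $n\ge2$ and $p_1$ is even. For large degrees, the right side of (8) does not change when $(p_1,p_2)$ is replaced by $(1,p_1p_2)$. Since $B1=0$, it vanishes.

Suppose instead that all $p_i$ are odd, and take all degrees equal to an odd number $k$. The products $u_cp_1\cdots p_n$ span the homogeneous polynomials of degree $nk+1$. By (8), the functionals $\Lambda_{\mathbf k}/\alpha_k^n$ are compatible as $k$ increases. They define a single functional on all polynomials on $\mathbb S$ with the parity of $n+1$.

Finally, expand $F(q)=\sum_{n=0}^N\binom NnM_n(q-1,\dots,q-1)$, and split $q-1$ into even and odd parts. The even part survives only in the term $n=1$. This proves that $F$ is affine on even polynomials, and hence on all even $q$ by continuity. By (7), the terms with only odd arguments have the form stated in (4). ∎

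We now measure the power of a random minority of expected size $\varepsilon N$. Define
$$\psi_\varepsilon(w)=\sup_q\ w\cdot F(1-\varepsilon+\varepsilon q),\qquad \Gamma_\varepsilon(f)=\int(h_K-\psi_\varepsilon)\,d\sigma,$$
where $q$ ranges over probability densities. Note that $\psi_\varepsilon\le h_K$.

Let $q_{w,r}$ be the uniform density on the cap $\{v\in\mathbb S:\|v-w\|\le r\}$. By the defining inequality of a rule, moving one agent's argument into this cap lowers $w\cdot f$ by at most $2r$. Moving the members of the minority one at a time shows that
$$\psi_\varepsilon(w)=\lim_{r\to0}\ w\cdot F(1-\varepsilon+\varepsilon q_{w,r}). \tag{9}$$

**Lemma 3.** *If $K$ is not a zonoid, there are $\varepsilon,\gamma>0$ such that $\Gamma_\varepsilon(f)\ge\gamma$ for every $N$ and every rule $f$.*

*Proof.* Suppose that there are rules $f_j$ and numbers $\varepsilon_j\to0$ with $\Gamma_{\varepsilon_j}(f_j)\to0$. We show that $K$ is a zonoid. The index $j$ is omitted in the first three steps.

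**Step 1: smoothing.** Fix $\ell$, take $O$ as in (F3), and replace $f$ by $\mathbb E\,O^\top f(Ov_1,\dots,Ov_N)$. This is a rule with values in the body $K_\ell$ whose support function is $\mathbb E\,h_K(Ow)$. By (9), the function $\psi_\varepsilon(w)$ becomes $\mathbb E\,\psi_\varepsilon(Ow)$. So $\Gamma_\varepsilon$, now taken relative to $K_\ell$, is unchanged.

The functional $\lambda_n$ becomes $p\mapsto\lambda_n(\mathbb E\,p(O^\top\cdot))$. It vanishes on harmonics of degree greater than $\ell$, so it is integration against some $c_n\in\mathcal P_\ell$ with the parity of $n+1$. Put $A(u,s)=\sum_nc_n(u)s^n$ and $G=\partial_sA$. Then $G(-u,-s)=G(u,s)$. By (4) and continuity, every $q\in L^1$ of integral one satisfies
$$F(q)=F(q^+)+\int u\,A(u,Hq(u))\,d\sigma(u). \tag{10}$$

**Step 2: positivity.** Let $q$ be a probability density. Differentiate (10) in the direction $q_{w,r}-q_{-w,r}$ and take the inner product with $w$. The left side becomes $N$ times the mean effect on $w\cdot f$ of moving one agent into the cap around $w$, so it is at least $-2Nr$. As $r\to0$, we have $Hq_{w,r}(u)\to\operatorname{sgn}(u\cdot w)$ almost everywhere. Therefore
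$$\int|u\cdot w|\,G(u,Hq(u))\,d\sigma(u)\ge0\qquad\text{for all }w. \tag{11}$$

For $c\in\mathcal P_\ell$, define
$$Jc(w,w')=\int_{u\cdot w'>0}|u\cdot w|\,c(u)\,d\sigma(u).$$
Apply (11) to $q=1-|s|+|s|\,q_{\pm w',r}$, using the sign of $s$, and let $r\to0$. By the symmetry of $G$, this gives $J[G(\cdot,s)]\ge0$ for every $s\in[-1,1]$.

The map $J$ is injective. Indeed, suppose $Jc=0$. Integrating $Jc(w,w')-Jc(w,-w')$ over $w$ gives $Hc=0$, so $c$ is even by (7). The sum $Jc(w,w')+Jc(w,-w')$ is the cosine transform of $c$, so $c=0$.

Since $\mathcal P_\ell$ has finite dimension, $\|c\|_\infty$ is at most a constant times $\|Jc\|_{L^1}$. Put $\bar G(s)=\int G(u,s)\,d\sigma(u)$. The function $J[G(\cdot,s)]$ is nonnegative, so its $L^1$ norm is $\omega\bar G(s)/2$. Hence
$$|G(u,s)|\le C\,\bar G(s), \tag{12}$$
where $C$ depends only on $d$ and $\ell$, and not on $N$ or $f$.

**Step 3: the minority's options.** Insert (10) into (9), and use that $F$ is affine on even densities. For every $\varepsilon\in[0,1]$, we obtain
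$$\psi_\varepsilon(w)=z_\varepsilon\cdot w+\frac12\int|u\cdot w|\int_{-\varepsilon}^{\varepsilon}G(u,s)\,ds\,d\sigma(u)+e_\varepsilon(w), \tag{13}$$
where
$$z_\varepsilon=F(1)+\frac12\int u\,\big(A(u,\varepsilon)+A(u,-\varepsilon)\big)\,d\sigma,\qquad e_\varepsilon(w)=\lim_{r\to0}\varepsilon\, w\cdot\big(F(q^+_{w,r})-F(1)\big).$$
The function $e_\varepsilon$ is odd, and $|e_\varepsilon|\le2\varepsilon$. Thus $\int\psi_\varepsilon\,d\sigma=\frac\omega2\int_{-\varepsilon}^\varepsilon\bar G$. Since $\psi_1\le h_{K_\ell}\le1$, we conclude that
$$\int_{-1}^1\bar G\le\frac2\omega,\qquad\int_{\varepsilon<|s|\le1}\bar G\le\frac2\omega\,\Gamma_\varepsilon(f). \tag{14}$$

**Step 4: the limit.** By (12) and (14), the even polynomials $\int_{-1}^1G_j(\cdot,s)\,ds$ converge along a subsequence to some $c\in\mathcal P_\ell$. The same bounds show that the mass of $|G_j|$ concentrates at $s=0$. So, for every continuous $\chi$,
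$$\int\!\!\int_{-1}^1 G_j(u,s)\,\chi(u,s)\,ds\,d\sigma\ \to\ \int c(u)\,\chi(u,0)\,d\sigma. \tag{15}$$

By assumption, $\psi_{\varepsilon_j}\to h_{K_\ell}$ in $L^1$. The vectors $z_{\varepsilon_j}$ are bounded, because all other terms of (13) are. Passing to a further subsequence gives
$$h_{K_\ell}(w)=z\cdot w+\frac12\int|u\cdot w|\,c(u)\,d\sigma(u). \tag{16}$$

**Step 5: the density $c$ is nonnegative.** Let $p$ be an odd polynomial. By (7), there is $t>0$ such that, for every $\|\xi\|\le1$, the function $t(p(u)+\xi\cdot u)$ equals $Hq$ for a probability density $q$.

Average (11) over $w\sim\sigma$ and over $\xi$ uniform in the unit ball. For every $u$, the variable $\xi\cdot u$ has the same even continuous density $\varphi(y)\propto(1-y^2)_+^{(d-1)/2}$. Therefore
$$\int\!\!\int_{-1}^1 G_j(u,s)\,\varphi\big(s/t-p(u)\big)\,ds\,d\sigma\ge0.$$
By (15), $\int c\,\varphi(p)\,d\sigma\ge0$. Approximation almost everywhere and bounded convergence extend this to every bounded odd function $p$.

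Choose $p(u)=\operatorname{sgn}(u_1)\,\mathbf 1\{c(u)\ge0\}$. Since $\varphi(\pm1)=0<\varphi(0)$, we get $\int_{c<0}c\,d\sigma\ge0$. Thus $c\ge0$.

By (16), $K_\ell$ is a zonoid. As $\ell\to\infty$, the bodies $K_\ell$ converge to $K$, so $K$ is a zonoid. ∎

*Proof of Theorem 2.* Take $\varepsilon$ and $\gamma$ from Lemma 3. Draw $w\sim\sigma$. Independently for each agent, set $\theta^i=w$ with probability $\varepsilon$ and $\theta^i=0$ otherwise. Condition on the schedule.

An exploration round has expected regret $\varepsilon\int h_K\,d\sigma>0$. The fraction of agents with parameter $w$ differs from $\varepsilon$ by at most $1/(2\sqrt N)$ in expectation. So the remaining rounds have average expected regret at least
$$\varepsilon\,\mathbb E\big[h_K(w)-w\cdot X\big]-N^{-1/2}. \tag{17}$$
It suffices to bound the expectation in (17) below by a positive constant that depends only on $K$.

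*Case 1: the schedule is orthogonal to a unit vector $e$.* Then $w$ and its reflection in $e^\perp$ generate the same data. The expectation is therefore at least
$$\int\big(h_K(w)-h_K(w-(w\cdot e)e)\big)\,d\sigma(w).$$
After averaging over the reflection, the integrand is nonnegative by convexity. It is positive at $w=e$, because $K$ has nonempty interior. The integral is continuous in $e$, so it has a positive minimum.

*Case 2: the schedule spans $\mathbb R^d$.* Put $V=\sum_tx_tx_t^\top$ and $b=\sum_tx_tr_t^i$. The posterior density is proportional to $\exp(b\cdot\theta-\theta^\top V\theta/2)$ on the unit ball. The mean map of this exponential family is an odd diffeomorphism from $\mathbb R^d$ onto the open unit ball. Hence $m(y^i)$ has a density. Its direction $v_i$ has a density $q_w$ when $\theta^i=w$, and an even density $q_0$ when $\theta^i=0$.

For $v\in\mathbb S$, choose a report $y(v)$, continuously in $v$, with $m(y(v))=v/2$. Replacing $y^i$ by $y(v_i)$ almost surely leaves $X$ unchanged. To see this, fix the other reports. By (3), the two outcomes are subgradients of the support function $v\mapsto\sup_{y'}v\cdot X(y',y^{-i})$ at two points of one ray. This function is almost surely differentiable along that ray, so the outcomes agree.

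Make this replacement for one agent at a time. Then average $X(y(v_1),\dots,y(v_N))$ over permutations of its arguments. The result is a rule $f$ with
$$\mathbb E[X\mid w]=F\big((1-\varepsilon)q_0+\varepsilon q_w\big).$$
Since $q_0$ is even, Lemma 2 and continuity in $L^1$ give
$$F\big((1-\varepsilon)q_0+\varepsilon q_w\big)=F(1-\varepsilon+\varepsilon q_w)+(1-\varepsilon)\big(F(q_0)-F(1)\big).$$
The last vector does not depend on $w$, so its inner product with $w$ has mean zero. The expectation in (17) is thus at least $\Gamma_\varepsilon(f)\ge\gamma$. ∎

Next, we show that the exponent $1/3$ cannot be improved for all zonoids. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 3.** *Let $\mathcal D=K=[-1,1]$. For all sufficiently large $N$ and all $T$, every truthful survey has $\mathcal R(T)\ge cTN^{-1/3}$.*

*Proof.* Let $\delta\le1/4$. Draw a uniform sign $\zeta$ and an independent uniform $\beta\in[-1,1]$. Given these, draw the parameters independently with
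$$\mathbb P(\theta^i=\pm1)=\tfrac14\pm\big(\tfrac{\zeta\delta}2-\tfrac\beta{16}\big),\qquad\mathbb P(\theta^i=\pm\tfrac12)=\tfrac14\pm\tfrac\beta8.$$
Their mean is $\zeta\delta$, so $\mathbb E|\bar\theta-\zeta\delta|\le N^{-1/2}$. Any action $x\in[-1,1]$ therefore has expected regret at least $\delta(1-\mathbb E\zeta x)-2N^{-1/2}$.

Condition on the schedule, and put $a^2=\sum_tx_t^2$. We have $\mathbb E\zeta x=0$ in exploration rounds, and in all rounds if $a=0$.

Let $a>0$. By the replacement argument in Case 2 above, $X$ almost surely depends only on the signs of the posterior means. Given $(\zeta,\beta)$, these signs are independent, with common mean
$$s=\zeta\delta\,Q(a)+\beta\kappa,\qquad\kappa=\tfrac18\big(2Q(a/2)-Q(a)\big).$$
With $\bar a=\min(a,1)$, we have $Q(a)\le\bar a$, $\kappa\ge c\bar a^3$ and $|s|\le1/2$.

We bound the total variation distance between the laws of the sign vector under $\zeta=1$ and $\zeta=-1$ in two ways. Comparing the two uniform laws of $s$ gives $\delta Q(a)/\kappa$. Pinsker's inequality, applied for each $\beta$, gives $C\sqrt N\,\delta Q(a)$. Hence
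$$\mathbb E\zeta X\le C\delta\min\big(\bar a^{-2},\sqrt N\,\bar a\big)\le C\delta N^{1/3}.$$
Taking $\delta$ to be a small multiple of $N^{-1/3}$ makes this at most $1/2$, which proves the claim. ∎

Finally, we allow arbitrary protocols, with adaptive exploration and messages in every round. We also weaken dominance to Bayes–Nash equilibrium.

**Theorem 4.** *Let $\mathcal D=K=[-1,1]$. For all sufficiently large $N$ and all $T$, every Bayes–Nash equilibrium of every protocol has $\mathcal R(T)\ge cT/\sqrt N$.*

*Proof.* Suppose that there are equilibria with $N\to\infty$ and $\sqrt N\,\mathcal R(T)/T\to0$. Draw the parameters from the prior, and put $Z=N^{-1/2}\sum_i\theta^i$ and $X=\frac1T\sum_tx_t$. Then $\mathbb E[|Z|-ZX]\to0$. Since $Z$ is asymptotically normal,
$$X-\operatorname{sgn}Z\to0\quad\text{in }L^2. \tag{18}$$

Stop after the first round in which the running sum $V=\sum_tx_t^2$ reaches $36^2$, or after round $T$ if it never does. Let $\mathcal F$ contain all observations, messages and random choices up to then. Given $\mathcal F$, the parameters are independent. Their densities on $[-1,1]$ are proportional to $\exp(b_i\theta-V\theta^2/2)$, where $b_i=\sum_tx_tr^i_t$ and $V\le36^2+1$. Let $m_i$ be the posterior mean. It has the same sign $\zeta_i$ as $b_i$, with $\zeta_i=1$ if $b_i=0$.

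**A deviation.** At the stopping time, agent $i$ draws a false parameter from her posterior conditioned on $\zeta_i\theta\ge3/4$. She then continues her equilibrium strategy on rewards simulated from the false parameter.

The conditioning event is at least as likely as it would be for $b_i=0$, so its probability is at least $e^{-V/2}/8$. The density ratio $L_i$ of the conditioned posterior to the posterior is therefore bounded by an absolute constant.

Under the deviation, the outcome is conditionally independent of her true parameter. Her payoff per round is thus $\mathbb E[m_iL_i(\theta^i)X]$, computed under equilibrium play. This is at most her equilibrium payoff $\mathbb E[\theta^iX]$. Summing over agents gives
$$\mathbb E[XW]\le0,\qquad W=N^{-1/2}\sum_i\big(m_iL_i(\theta^i)-\theta^i\big).$$
Given $\mathcal F$, the summands are independent, centered and bounded. So $\mathbb EW^2\le C$, and (18) implies
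$$\limsup\,\mathbb E[W\operatorname{sgn}Z]\le0. \tag{19}$$

**The limit law.** The variable $\mathbb E[Z\mid\mathcal F]$ is tight. Also $\mathbb Eb_i^2\le C$. By Markov's inequality, with probability as close to one as we wish, half of the $|b_i|$ lie below a constant. Hence $\operatorname{Var}(Z\mid\mathcal F)$ is bounded away from zero in probability.

Pass to a subsequence along which the conditional mean and covariance of $(Z,W)$ converge in law. By the conditional central limit theorem, $(Z,W)$ converges to a mixture of Gaussian vectors. In almost every component, $Z$ has positive variance and $W$ has mean zero.

On the event $V<36^2$, the variable $X$ is $\mathcal F$-measurable. In the limit, however, both signs of $Z$ have positive conditional probability. By (18), the probability of this event tends to zero.

On the event $V\ge36^2$, each posterior is a truncated Gaussian with standard deviation at most $1/36$. So $|m_i|\ge\mathbb E[|\theta^i|\mid\mathcal F]-1/36$. By the law of large numbers,
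$$\operatorname{Cov}(W,Z\mid\mathcal F)\ge\frac1N\sum_i\Big(\tfrac34|m_i|-\mathbb E[(\theta^i)^2\mid\mathcal F]\Big)\ge\tfrac34\big(\tfrac12-\tfrac1{36}\big)-\tfrac13-o_P(1)=\tfrac1{48}-o_P(1).$$

In each Gaussian component, $\mathbb E[W\operatorname{sgn}Z]$ equals $2\operatorname{Cov}(W,Z)$ times the density of $Z$ at zero, which is positive. Since $W$ is bounded in $L^2$, $\mathbb E[W\operatorname{sgn}Z]$ has a positive limit. This contradicts (19). ∎

*Remark.* The factor $\sqrt T$ in [1] cannot be kept for self-interested agents, on any communication graph. By Theorems 1 and 2, truthful surveys can make the long-run regret per round vanish as $N\to\infty$ exactly when $K$ is a zonoid. The constant $c_K$ comes from a compactness argument and is not explicit.

## VI. Examples

### A. Effect of the Cost Constraint

The experiments in [1] use the disc with center $(0.5,0.5)$ and radius $1/\sqrt2$, with $\mu^{\sf global}=(0.1,0.8)$ and $\tau=0.5$. After rescaling, Assumption 2 holds both with and without the constraint.

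The full disc is a zonoid, so Algorithm 1 has regret $O(1+TN^{-1/3})$. The constraint removes a cap from the disc. The remaining set has exactly one straight edge, so it is not centrally symmetric. Every truthful survey on it has worst-case regret $\Omega(T)$, uniformly for large $N$, even though the cost parameter is known.

### B. Other Decision Sets

Boxes and ellipsoids are zonoids. Simplices of dimension at least two are not. Central symmetry alone is not enough: for $d\ge3$, the $\ell_1$ ball has triangular faces and is therefore not a zonoid.

### C. Effect of the Common Action

The conclusion of [1] suggests that letting agents play different actions may improve performance. For truthful surveys on any set that is not a zonoid, one such round lowers the regret per round from a constant to $O(N^{-1/3})$.

## VII. Conclusion and future work

We examined how far the guarantee of [1] extends to self-interested agents. Sublinear regret is impossible in equilibrium. For truthful surveys, a large network is asymptotically efficient if and only if the feasible set is a zonoid. A single cost constraint can destroy this property, and a single round of separate exploration removes the need for it.

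The dichotomy is proved for protocols that collect one report. We do not know whether it extends to dominant-strategy protocols with several rounds of reports. For those protocols on an interval, our results place the best long-run regret per round between the orders $N^{-1/2}$ and $N^{-1/3}$.
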